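\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\gap}{\operatorname{gap}}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}

\title{A Memory-efficient Accelerated Subgradient Algorithm for\\
Sums of Low-dimensional Lipschitz Convex Potentials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The primal-dual Frank-Wolfe algorithm of Ongie, Murthy, Balzano and Fessler
saves memory by using the regularizer only through its subgradients. For a
general Lipschitz convex function in high dimension, accuracy $\epsilon$ then
requires order $\epsilon^{-2}$ oracle calls. We break this barrier for every
sum of Lipschitz convex potentials that each depend on at most $r$ linear
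forms of the image. The potentials are otherwise arbitrary, and the algorithm
knows neither them nor the linear forms. Our randomized algorithm reaches
expected accuracy $\epsilon$ with $O(r^5\epsilon^{-1.29})$ subgradients of
the sum and $O(r)$ image-sized arrays, independently of the image size and
the number of terms. We also determine the number of rounds of parallel calls
needed to minimize such a sum. It is $\min\{\sqrt r/\epsilon,\epsilon^{-2}\}$
up to a logarithmic factor, among algorithms whose queries do not grow in
number or expected norm with the dimension.
\end{abstract}

\section{Introduction}
Most regularizers in image reconstruction are sums of many small non-smooth
terms. The Chambolle-Pock algorithm \cite{cp} and Nesterov's smoothing
\cite{nes} reach accuracy $\epsilon$ in $O(1/\epsilon)$ iterations, but they
need a proximal map for each term, and the former stores a dual variable for
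each term as well. Ongie, Murthy, Balzano and Fessler \cite{ombf} replaced the
dual projection by a Frank-Wolfe step. Their algorithm, PDFW, uses the penalty
$\|Dx\|_1$ only through the image-sized vector $D^T\operatorname{sign}(Dx)$,
and they note that the construction extends to other convex potentials. In
their experiment it was competitive with Chambolle-Pock.

The vector returned by a Frank-Wolfe step is just a subgradient of the whole
regularizer. In high dimension, a general Lipschitz convex function requires
$\Omega(\epsilon^{-2})$ subgradients \cite{ny}. This raises a question about
every method of the PDFW type: can an algorithm profit from the fact that the
regularizer is made of small terms, when it never sees any single term?

To our knowledge, $O(\epsilon^{-2})$ calls is the best published bound for
such sums that is independent of the dimension and the number of terms.
Gradient sliding \cite{lan} saves data-fit gradients but not subgradients.
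Randomized smoothing \cite{dbw} and optimistic perturbed-leader methods
\cite{sn} reduce the number of parallel rounds to $1/\epsilon$ times a power
of the dimension, and still make order $\epsilon^{-2}$ calls. Diakonikolas and
Guzm\'an \cite{dg} obtain finer bounds when subgradients vary little locally
or the subdifferential near a minimizer is simple; we assume neither. Recent
projection-free saddle-point methods \cite{gsh,gs} apply to general convex
sets and so remain subject to the general lower bound. The method of
\cite{dong} is designed for sums of small terms, but it queries them
separately and its cost grows with their total dimension.

We answer the question positively for all Lipschitz convex potentials of $r$
variables. Examples include total nuclear variation \cite{tnv}, Hessian
Schatten norms \cite{hs}, and color total variation with $\ell^\infty$
coupling \cite{ctv}. No symmetry, homogeneity or piecewise linearity is
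required. In particular, a potential need not split into functions of one
linear form; already $\max\{0,y_1,y_2\}$ does not. For fixed $r$, every
exponent above $(1+\sqrt{17})/4\approx1.281$ is attainable in place of $2$.
For parallel queries we find the optimal dependence on both $\epsilon$ and
$r$, up to a logarithm.

These are oracle complexity results. The constants are large, we report no
experiments, and the optimal exponent for the total number of calls remains
open.

\section{Problem Formulation}\label{sec:form}
We study
\begin{equation}\label{eq:prob}
\min_{x\in\R^n}\ h(x)+R(x),\qquad R(x)=\sum_{i=1}^{\ell}\phi_i(D_ix).
\end{equation}
The data-fit $h$ is convex with $\beta$-Lipschitz gradient, for example
weighted least squares. Each $D_i$ is an $r\times n$ matrix and each
$\phi_i:\R^r\to\R$ is convex and Lipschitz. The constant $L>0$ is a Lipschitz
constant of $R$ itself, which can be far smaller than the sum of the constants
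of its terms. We are given a point $u_0$ within distance $\rho>0$ of a
minimizer $x^*$. Norms are Euclidean, or Frobenius for matrices.

The only access to $R$ is through a Borel map $G$ with $G(x)\in\partial R(x)$
for all $x\in\R^n$. The algorithm knows $r,L,\beta,\rho$, but not $\ell$,
$D_i$ or $\phi_i$. Throughout, $C$ is an absolute constant that may change
from line to line.

\section{Perturbed Primal-Dual Frank-Wolfe Algorithm}
Fix a number of iterations $k\ge1$ and put
\[
a_t=t+1,\quad A_t=a_0+\dots+a_t,\quad q=2r+4,\quad
\Lambda=\log(4rk),\quad K=C_0\sqrt r\,\Lambda,
\]
where $C_0\ge1$ is the absolute constant of Proposition~\ref{prop:main}. The
algorithm generates points $u_t$ and their averages
$x_t=A_t^{-1}\sum_{t'=0}^ta_{t'}u_{t'}$. Because it calls itself recursively,
we describe it for the slightly more general objective
\[
\Phi(x)=h(x)+wR(x)+\tfrac\mu2\|x-c\|^2,\qquad w>0,\quad\mu\in\{0,1\}.
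\]

\subsection{Perturbed Frank-Wolfe update}
A fraction $1-\alpha$ of the regularizer is linearized. We average $B$
subgradients taken near an over-relaxed point $\bar x_t$. The perturbations
are $V_{t-1}\gamma_j/A_t$, where the unit vectors $\gamma_j\in\R^q$ are drawn
once, and the $q$ columns of $V_{t-1}$ are random combinations of the earlier
steps. Each potential is thereby smoothed in the directions in which its
argument has moved. We will show that the error due to using only $B$ samples
is of order $1/B$ times the Jensen gap
\begin{equation}\label{eq:S}
S=\sum_{t=0}^ka_tR(u_t)-A_kR(x_k)\ \ge0.
\end{equation}

\subsection{Proximal update}
The remaining fraction $\alpha$ is treated by a proximal step. This gains
$\alpha S$, so a weight $\alpha$ of order $1/B$ cancels the sampling error.
The proximal step must itself be computed from subgradients, but its small
weight makes it an easier problem.

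An \emph{$\eta$-solver} is a randomized procedure that, given $w>0$ and
$c\in\R^n$, returns two points $u,z$ in
$c-w\operatorname{conv}\{\text{its oracle answers}\}$ such that, for every
fixed $v\in\R^n$,
\begin{equation}\label{eq:solver}
\E\big[wR(u)+\tfrac12\|u-c\|^2+\tfrac12\|z-v\|^2\big]
\le wR(v)+\tfrac12\|v-c\|^2+\eta^2w^2L^2 .
\end{equation}
The one-call procedure $\mathcal P_0$ that returns $u=z=c-wG(c)$ is a
$\sqrt2$-solver. Indeed, \eqref{eq:solver} holds without error for the
linearization of $R$ at $c$, which lies below $R$ and is within
$2L\|u-c\|\le2wL^2$ of it at $u$.

\begin{algorithm}[ht]
\caption{Perturbed PDFW}\label{alg}
\begin{algorithmic}
\STATE Given $u_0$, $\sigma_0>0$, $k$, $\alpha\in(0,1]$ and a solver
$\mathcal P$, set $x_0=z_0=u_0$ and $V_0=0\in\R^{n\times q}$.
\STATE Set $B=\lceil C_0r^{7/2}\Lambda^2/\alpha\rceil$. Draw independent
uniform unit vectors $\gamma_1,\dots,\gamma_B\in\R^q$.
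\FOR{$t=1,\dots,k$}
\STATE $\bar x_t=(A_{t-1}x_{t-1}+a_tu_{t-1})/A_t$
\STATE $g_t=\frac1B\sum_{j=1}^BG(\bar x_t+V_{t-1}\gamma_j/A_t)$
\STATE $\sigma_t=\sigma_{t-1}+\mu a_t$
\STATE $c_t=\big[\sigma_{t-1}z_{t-1}
+a_t\big(\mu c-\nabla h(\bar x_t)-(1-\alpha)wg_t\big)\big]/\sigma_t$
\STATE $(u_t,z_t)=$ output of $\mathcal P$ with weight
$\alpha wa_t/\sigma_t$, center $c_t$ and fresh randomness
\STATE $x_t=(A_{t-1}x_{t-1}+a_tu_t)/A_t$
\STATE $V_t=V_{t-1}+d_t\xi_t^T$, where $d_t=a_t(u_t-u_{t-1})$ and
$\xi_t\sim N(0,I_q)$ is drawn afresh
\ENDFOR
\STATE Return $(x_k,z_k)$.
\end{algorithmic}
\end{algorithm}

\subsection{Algorithm summary and convergence}
Algorithm~\ref{alg} is used in two modes.
\begin{itemize}
\item \emph{Reconstruction mode}, for \eqref{eq:prob}: $w=1$, $\mu=0$ and
$\sigma_0=8\beta+(k+1)KL/\rho$.
\item \emph{Proximal mode}: $h=0$, $\beta=0$, $\mu=1$, $\sigma_0=1$ and
$u_0=c-wG(c)$.
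\end{itemize}
Define exponents by
\[
p_1=\tfrac32,\qquad p_{J+1}=1+\frac{p_J}{2+2p_J}.
\]
They decrease to $p_*=(1+\sqrt{17})/4$, with $p_2=1.3$ and $p_3=59/46<1.283$.
At \emph{depth} $1$ we take $k'=1$ and $\mathcal P=\mathcal P_0$. At depth
$J+1$ we take $k'=\lceil k^{1/(2+2p_J)}\rceil$ and let $\mathcal P$ be the
depth-$J$ algorithm in proximal mode with $k'$ iterations. In both cases
$\alpha=k'/(7\sqrt k)$.

\begin{thm}\label{thm:main}
For every $p>p_*$ there are a depth $J$ and a constant $C_p$, depending only
on $p$, with the following property. Under the assumptions of
Section~\ref{sec:form}, the algorithm in reconstruction mode satisfies
\begin{equation}\label{eq:rate}
\E\,\Phi(x_k)-\Phi(x^*)\le\frac{9\beta\rho^2}{k^2}
+C\sqrt r\,\log(4rk)\,\frac{L\rho}{k}.
\end{equation}
It uses $k$ gradients of $h$, at most $C_pr^4k^p$ calls to $G$, and $O(Jr)$
image-sized arrays.
\end{thm}

For fixed $L,\beta,\rho$, depth $3$ therefore gives expected accuracy
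$\epsilon$ with $O(r^5\epsilon^{-1.29})$ calls. The proximal mode gives a
result for denoising, and by duality for projection.

\begin{thm}\label{thm:prox}
Let $R$ be as in Section~\ref{sec:form} and $p,J$ as in
Theorem~\ref{thm:main}. The proximal mode is a $(7K/k)$-solver that makes at
most $C_pr^4k^p$ calls. In particular, let $\mathcal Z$ be a finite Minkowski
sum of compact convex sets of dimension at most $r$, contained in the ball of
radius $L$ about $0$. Given $c$, at most $C_pr^4k^p$ linear maximizations over
$\mathcal Z$ yield a convex combination $y$ of their answers with
$\E\|y-\operatorname{proj}_{\mathcal Z}c\|^2\le98K^2L^2/k^2$.
\end{thm}

For fixed $r$, the squared error after $Q$ linear maximizations is thus
$O(Q^{-1.56})$. On general convex sets, convex combinations of $Q$ answers
cannot beat order $1/Q$ \cite{jaggi}.

For the last theorem, a \emph{round} is a batch of simultaneous queries. Call
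a randomized algorithm \emph{admissible} if its number of queries, and the
expected distance from $u_0$ of each query and of its output, have bounds
depending only on $r,L,\rho$ and the number of rounds.

\begin{thm}\label{thm:par}
Consider the problems of Section~\ref{sec:form} with $h=0$, and let $T\ge1$.
\begin{enumerate}
\item[(a)] Some admissible algorithm with $T$ rounds and $O(T^{C})$ calls has
expected error at most $C\log(2T)\sqrt{\min\{r,T\}}\,L\rho/T$.
\item[(b)] Every admissible algorithm with $T$ rounds has expected error at
least $\sqrt{\min\{r,T\}}\,L\rho/(32T)$ on some instance of sufficiently large
dimension, even if the oracle also returns values of $R$.
\end{enumerate}
\end{thm}

\subsection{Connections to earlier algorithms}
In proximal mode, $(c-z_t)/w$ is updated by a convex combination with step
$a_t/A_t=2/(t+2)$, like the dual variable of PDFW \cite{ombf}. The primal
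averaging is that of accelerated gradient methods \cite{tseng}, and inner
solvers that return two points come from gradient sliding \cite{lan}.
Averaging perturbed oracle answers is the basis of \cite{dbw,sn}. Randomly
weighted sums of past data also appear in adaptive online learning
\cite{zigzag}.

Lemma~\ref{lem:width} below is a finite form of Maurey-Nikishin factorization
\cite{maurey}, and Lemma~\ref{lem:sens} is an online sensitivity bound of the
kind proved in \cite{cmp,wy}. We include proofs of both. The lower bound
chains together copies of Nemirovski's function \cite{nem}. The main new
ingredient is Proposition~\ref{prop:main}, which charges the sampling error to
the Jensen gap for arbitrary convex potentials.

\subsection{Memory}
Each level of the recursion stores the $q$ columns of $V_t$ and a constant
number of further images. The sum $g_t$ is accumulated one call at a time. The
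vectors $\gamma_j$ occupy $Bq$ scalars, a number independent of $n$ and
$\ell$. Nothing is stored for the individual terms of $R$.

\section{Proofs}
For a convex function $f$ write
\[
\delta_f(X,d)=f(X+d)+f(X-d)-2f(X)\ge0 .
\]
The quantity $\delta_f(X,\tau d)$ is even in $\tau$ and nondecreasing in
$|\tau|$. Let $\omega_i(d)=\sup\ip{y-y'}d$, where $y,y'$ range over the
subgradients of $\phi_i$ at all points. This is a seminorm. Since
$\sup_y\ip yd=\lim_{\tau\to\infty}\phi_i(\tau d)/\tau$,
\begin{equation}\label{eq:width}
\sum_i\omega_i(D_id)=\lim_{\tau\to\infty}\frac{R(\tau d)+R(-\tau d)}{\tau}
\le2L\|d\|\qquad(d\in\R^n).
\end{equation}

\subsection{Three lemmas}
\begin{lem}\label{lem:width}
For all $d_1,\dots,d_k\in\R^n$,
\[
\sum_i\Big(\sum_t\omega_i(D_id_t)^2\Big)^{1/2}
\le6L\sqrt{1+\log(2k)}\,\Big(\sum_t\|d_t\|^2\Big)^{1/2}.
\]
\end{lem}
\begin{proof}
Let $\chi_t$ be independent symmetric variables with
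$1\le|\chi_t|\le\sqrt{2k}$ and $\Prob(|\chi_t|\ge\tau)=\tau^{-2}$ on this
range. Then $\E\chi_t^2=1+\log(2k)$. Fix $i$, put $b_t=\omega_i(D_id_t)$, and
suppose $\nu=(\sum_tb_t^2)^{1/2}>0$. If $b_t^2\ge\nu^2/(2k)$, then
$\Prob(|\chi_t|b_t\ge\nu)=b_t^2/\nu^2$. These probabilities sum to at least
$1/2$, so $\max_t|\chi_t|b_t\ge\nu$ with probability at least
$1-\exp(-1/2)>1/3$. Jensen's inequality, applied to the signs of the $\chi_t$,
gives
\[
\E\,\omega_i\Big(D_i\sum_t\chi_td_t\Big)\ge\E\max_t|\chi_t|b_t\ge\nu/3 .
\]
Now sum over $i$ and use \eqref{eq:width}.
\end{proof}

\begin{lem}\label{lem:sens}
Let $f_0,\dots,f_k\in\R^N$. Define
$\|y\|_{(t)}=\|y\|+\sum_{t'=0}^t|\ip{f_{t'}}y|$ and
$\pi_t=\max_{y\ne0}|\ip{f_t}y|/\|y\|_{(t)}$. Then
$\sum_{t=0}^k\pi_t\le2N\log\big(1+\sum_t\|f_t\|\big)$.
\end{lem}
\begin{proof}
Put $Z_t=\int\exp(-\|y\|_{(t)})\,dy$, with $\|y\|_{(-1)}=\|y\|$. Suppose
$\pi_t>0$, and let $y$ have density $\exp(-\|y\|_{(t)})/Z_t$. Choose $y_0$
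with $\|y_0\|_{(t)}=1$ and $\ip{f_t}{y_0}=\pi_t$. Translating by multiples of
$y_0$ shows that the density $\varrho$ of $\ip{f_t}y/\pi_t$ satisfies
$\varrho(a+b)\ge\exp(-|b|)\varrho(a)$. Integrating in $b$ gives
$\varrho\le1/2$, hence $\E|\ip{f_t}y|\ge\pi_t/2$. Therefore
\[
Z_{t-1}/Z_t=\E\exp|\ip{f_t}y|\ge\exp(\pi_t/2),
\]
which also holds if $\pi_t=0$. Multiply these inequalities and use
$Z_k\ge(1+\sum_t\|f_t\|)^{-N}Z_{-1}$.
\end{proof}

The next lemma says that a step along which the smoothed potential is rough
must enlarge the perturbation.

\begin{lem}\label{lem:det}
Let $s\le r$, $V\in\R^{s\times q}$, $d\in\R^s$ and $M>0$. Put
\[
H=VV^T+M^{-2}I,\quad\lambda^2=d^TH^{-1}d,\quad\theta=\min\{1,q\lambda^2\},
\quad\Psi(V)=\log\det(I+M^2VV^T).
\]
\begin{enumerate}
\item[(a)] Let $f:\R^s\to\R$ be convex and $1$-Lipschitz, with
$\ip{y-y'}d\le\omega$ for all its subgradients $y,y'$. For a uniform unit
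vector $\gamma\in\R^q$, any $X$ and any $\tau\ge1$,
\[
\E\,\delta_f(X+V\gamma,\tau d)\le\tau^2\omega\sqrt\theta+2\tau/M.
\]
\item[(b)] For $\xi\sim N(0,I_q)$ we have
$\E\,\Psi(V+d\xi^T)-\Psi(V)\ge\theta/6$.
\end{enumerate}
\end{lem}
\begin{proof}
Assume $d\ne0$. With $b=V^TH^{-1}d$ and $b'=H^{-1}d/M$ we have $d=Vb+b'/M$ and
$\|b\|^2+\|b'\|^2=\lambda^2$. Let $P$ be the orthogonal projection onto an
$s$-dimensional subspace of $\R^q$ containing the rows of $V$. Then $VP=V$ and
$Pb=b$.

(a) The function $\psi(Y)=f(Y+\tau d)-f(Y)$ is $2$-Lipschitz, and its values
lie in an interval of length $\tau\omega$. Also
$\delta_f(Y,\tau d)=\psi(Y)-\psi(Y-\tau d)$. This settles the case $\theta=1$.
Otherwise $\lambda\le1$, and the expectation is at most
\[
\tau\omega\,\mathrm{TV}(P\gamma,\,P\gamma-\tau b)+2\tau/M,
\]
where TV is the total variation distance. The density of $P\gamma$ is
proportional to $(1-\|y\|^2)_+^{(q-s-2)/2}$, which is radially nonincreasing.
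So this distance equals the probability that one coordinate of $\gamma$ has
absolute value at most $\tau\|b\|/2$. A coordinate has density at most
$\sqrt q$, so the distance is at most $\tau\sqrt\theta$.

(b) The formula for the determinant of a rank-two update gives
\[
\exp\big(\Psi(V+d\xi^T)-\Psi(V)\big)
=(1+\ip b\xi)^2+\lambda^2\big(\|\xi\|^2-\xi^TV^TH^{-1}V\xi\big).
\]
Since $V^TH^{-1}V\preceq P$, the right side is at least $\|e_1+Z\|^2$. Here
$Z=(\ip b\xi,\lambda(I-P)\xi)$ is viewed as a centered Gaussian vector in
$\R^{1+q'}$, where $q'=q-s$, with covariance
$\operatorname{diag}(\|b\|^2,\lambda^2,\dots,\lambda^2)$. For $\varepsilon>0$
let $F(a)=\E\log(\varepsilon+\|e_1+\sqrt aZ\|^2)$. The Hessian of
$\log(\varepsilon+\|y\|^2)$ is
$2I/(\varepsilon+\|y\|^2)-4yy^T/(\varepsilon+\|y\|^2)^2$. Gaussian integration
by parts and Jensen's inequality therefore give
\[
F'(a)\ge\E\,\frac{(q'-2)\lambda^2}{\varepsilon+\|e_1+\sqrt aZ\|^2}
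\ge\frac{(q'-2)\lambda^2}{\varepsilon+1+a(q'+1)\lambda^2}.
\]
Integrate over $[0,1]$ and let $\varepsilon\downarrow0$. As $q'\ge5$ and
$q'+1\ge q/2$, we obtain
$\E\log\|e_1+Z\|^2\ge\frac12\log(1+q\lambda^2/2)\ge\theta/6$.
\end{proof}

\subsection{The main inequality}
Let $m_{t,j}$ be the affine function that equals $R$ at the $j$th query point
of iteration $t$ and has the oracle's answer as its slope. The average
$m_t=\frac1B\sum_jm_{t,j}$ satisfies $m_t\le R$ and $\nabla m_t=g_t$. Put
$\Delta^2=\E\sum_{t=1}^k\|d_t\|^2$. Since $\|G\|\le L$, induction shows that
the $u_t$ and $z_t$ are bounded random variables, so $\Delta<\infty$.

\begin{prop}\label{prop:main}
If $C_0$ is a large enough absolute constant, then Algorithm~\ref{alg}, with
any solver, satisfies
\[
\E\,A_kR(x_k)\le R(u_0)
+\E\sum_{t=1}^ka_t\big[(1-\alpha)m_t(u_t)+\alpha R(u_t)\big]+KL\Delta .
\]
\end{prop}

\begin{proof}
Let $\mathcal F_t$ be generated by all random choices made before $\xi_t$,
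including the $\gamma_j$ and the solver call that produces $u_t$. Then $\xi_t$
is independent of $\mathcal F_t$, and $V_t$ is a martingale. Write
$X_t=A_tx_t$ and $R_t(X)=A_tR(X/A_t)$, and define
\[
\mathcal E(\tau)=\sum_{t=1}^k\frac1B\sum_{j=1}^B
\delta_{R_t}(X_t+V_{t-1}\gamma_j,\ \tau d_t).
\]
The constants $C$ below do not depend on $C_0$.

\medskip\noindent\emph{Step 1: reduction to second differences.}
Fix $j$. Put $Y_t=X_t+V_t\gamma_j$ and $Y_t'=X_t+V_{t-1}\gamma_j$, so that
$Y_t'=Y_{t-1}+a_tu_t$. Because $m_{t,j}$ is affine and lies below $R$,
\[
A_tm_{t,j}(Y_t'/A_t)\le R_{t-1}(Y_{t-1})+a_tm_{t,j}(u_t).
\]
Because it equals $R$ at the query point $(Y_t'-d_t)/A_t$,
\[
A_tm_{t,j}(Y_t'/A_t)\ge2R_t(Y_t'-d_t)-R_t(Y_t'-2d_t)
\ge R_t(Y_t')-\delta_{R_t}(Y_t',2d_t).
\]
The last step uses the identity
$\delta_f(Y,2d)=\delta_f(Y-d,d)+2\delta_f(Y,d)+\delta_f(Y+d,d)$.

Next, $Y_t=Y_t'+\ip{\xi_t}{\gamma_j}d_t$, and the coefficient is standard
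normal given $\mathcal F_t$. Thus
$\E R_t(Y_t)=\E R_t(Y_t')+\frac12\E\,\delta_{R_t}(Y_t',\zeta d_t)$, where
$\zeta\sim N(0,1)$ is independent of everything else. Finally,
$\E\|V_k\gamma_j\|^2=\Delta^2$, so $\E R_k(X_k)\le\E R_k(Y_k)+L\Delta$.
Summing over $t$ and averaging over $j$ gives
\begin{equation}\label{eq:step1}
W:=\E\Big[A_kR(x_k)-R(u_0)-\sum_{t=1}^ka_tm_t(u_t)\Big]
\le L\Delta+\E\,\mathcal E(2)+\tfrac12\E\,\mathcal E(\zeta).
\end{equation}

\medskip\noindent\emph{Step 2: normalizing one term.}
Both $\mathcal E(\tau)$ and the gap $S$ in \eqref{eq:S} are additive over the
terms of $R$. Call the contributions $\mathcal E_i(\tau)$ and $S_i$, and put
$\nu_i=(\sum_t\omega_i(D_id_t)^2)^{1/2}$. Let $\Sigma=\E\sum_td_td_t^T$, a
deterministic matrix. Factor $D_i\Sigma D_i^T=U_iU_i^T$ with $U_i$ of full
column rank $s\le r$, and set $b_i=\max_{\|y\|\le1}\omega_i(U_iy)$.

Let $\Gamma\sim N(0,\Sigma)$. The seminorm $\omega_i(U_i\,\cdot)$ dominates
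the absolute value of a linear functional of norm $b_i$, so
$b_i\le\sqrt{\pi/2}\,\E\,\omega_i(D_i\Gamma)$. By \eqref{eq:width} and
Lemma~\ref{lem:width},
\begin{equation}\label{eq:sums}
\sum_ib_i\le3L\Delta,\qquad\sum_i\E\,\nu_i\le C\sqrt\Lambda\,L\Delta .
\end{equation}
We claim that for every fixed $\tau\ge1$,
\begin{equation}\label{eq:block}
\E\,\mathcal E_i(\tau)\le C\tau^2\Big[\sqrt{r\Lambda}\ \E\,\nu_i+b_i
+\frac{r^3\Lambda^2}B\big(\E\,S_i+rb_i\big)\Big].
\end{equation}

Almost surely, every $D_id_t$ lies in the range of $U_i$. If $b_i=0$, then
$\mathcal E_i(\tau)=0$. Otherwise use coordinates $y\in\R^s$ on
$D_iu_0+\operatorname{range}U_i$, and let $\phi(y)$ be
$\phi_i(D_iu_0+U_iy)/b_i$ minus a supporting affine function at $0$.
Subtracting an affine function changes neither second differences nor Jensen
gaps.

In Steps 3--5, the symbols $u_t,x_t,X_t,d_t,V_t$ refer to these coordinates,
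and $\mathcal E,S,\nu$ denote $\mathcal E_i/b_i$, $S_i/b_i$, $\nu_i/b_i$. We
write $\omega(d)=\omega_i(U_id)/b_i$ and $\phi^t(X)=A_t\phi(X/A_t)$. Now
$u_0=0$, $\phi(0)=0$, $\omega(d)\le\|d\|$, and $\phi$ is $1$-Lipschitz.
Moreover, by the choice of $U_i$ and Doob's inequality,
\begin{equation}\label{eq:mom}
\E\sum_t\|d_t\|^2=s\le r,\qquad\E\max_t\|V_t\|^2\le4qs\le24r^2 .
\end{equation}
Put $M=(4rk)^2$. We always have $\mathcal E(\tau)\le\tau\sum_t\|d_t\|$, hence
\begin{equation}\label{eq:crude}
\E\,\mathcal E(\tau)^2\le\tau^2rk .
\end{equation}
This proves \eqref{eq:block} when $\tau>M$. Assume from now on that
$1\le\tau\le M$.

\medskip\noindent\emph{Step 3: a sampling bound that holds at all points.}
The iterates depend on the $\gamma_j$, so we need a uniform estimate. Consider
$\delta_{\phi^t}(X+V\gamma,d)$ as a function of the unit vector $\gamma$. Let
$\hat\delta_t$, $\bar\delta_t$ and $\delta_t^*$ be its average over
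$\gamma_1,\dots,\gamma_B$, its mean over the sphere, and its maximum over the
sphere. All three are $C$-Lipschitz in $(X,V,d)$. For fixed arguments,
$\exp(a)\le1+2a$ on $[0,1]$ and Markov's inequality give
\[
\Prob\big(\hat\delta_t>2\bar\delta_t+y\,\delta^*_t/B\big)\le\exp(-y)
\qquad(y>0).
\]
The set where $\|X\|,\|V\|,\|d\|\le M^3$ has a net, of mesh $1/k$ in each
argument, with at most $(3kM^3)^{s(q+2)}\le\exp(Cr^2\Lambda)$ points. Take a
union bound over this net and over $t$. Since $B\ge r^2\Lambda$, with
probability at least $1-1/(rk)$ we have
\begin{equation}\label{eq:unif}
\hat\delta_t\le2\bar\delta_t+\frac{Cr^2\Lambda}B\,\delta^*_t+\frac Ck
\end{equation}
on the whole set, for all $t\le k$.

Let $\mathcal A$ be the event that this holds, that $\sum_t\|d_t\|^2\le M^2$,
and that $\max_t\|V_t\|\le M$. By \eqref{eq:mom}, its complement has
probability at most $C/(rk)$. By \eqref{eq:crude}, the complement contributes
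at most $C\tau$ to $\E\,\mathcal E(\tau)$. On $\mathcal A$ we have
$\|u_t\|\le\sqrt kM$ and $\|X_t\|\le M^3$, so \eqref{eq:unif} applies at
$(X_t,V_{t-1},\tau d_t)$. Evaluating $\bar\delta_t$ and $\delta_t^*$ there
from now on, we get
\begin{equation}\label{eq:split}
\E\,\mathcal E(\tau)\le2\,\E\sum_t\bar\delta_t
+\frac{Cr^2\Lambda}B\,\E\Big[1_{\mathcal A}\sum_t\delta_t^*\Big]+C\tau .
\end{equation}

\medskip\noindent\emph{Step 4: the means.}
Let $\theta_t$ be the number $\theta$ of Lemma~\ref{lem:det} for
$(V_{t-1},d_t)$, and let $\Psi_t=\Psi(V_t)\ge0$. The variables
$\nu^{(t)}=(\sum_{t'\le t}\omega(d_{t'})^2)^{1/2}$ are
$\mathcal F_t$-measurable and increase to $\nu$. Lemma~\ref{lem:det}(b) and
summation by parts give
\[
\E\sum_t\nu^{(t)}\theta_t\le6\,\E\sum_t\nu^{(t)}(\Psi_t-\Psi_{t-1})
\le6\,\E[\nu\Psi_k]\le Cr\Lambda\,\E\,\nu+C\sqrt r .
\]
The last inequality follows from \eqref{eq:mom}, the Cauchy-Schwarz
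inequality, and
\[
\Psi_k\le2r\log(1+M\|V_k\|)\le2r\log(1+M^2)+2r\|V_k\|/M.
\]
Omitting terms with $\nu^{(t)}=0$, we also have
\[
\omega(d_t)\sqrt{\theta_t}\le\sqrt{r\Lambda}\,\frac{\omega(d_t)^2}{\nu^{(t)}}
+\frac{\nu^{(t)}\theta_t}{\sqrt{r\Lambda}},\qquad
\sum_t\frac{\omega(d_t)^2}{\nu^{(t)}}\le2\nu .
\]
Together with Lemma~\ref{lem:det}(a), these bounds yield
\begin{equation}\label{eq:means}
\E\sum_t\bar\delta_t\le C\tau^2\big(\sqrt{r\Lambda}\ \E\,\nu+1\big).
\end{equation}

\medskip\noindent\emph{Step 5: the maxima are controlled by the Jensen gap.}
For a supporting affine function $m$ of $\phi$, put
$\gap_t(m)=a_t(\phi(u_t)-m(u_t))\ge0$. Fix $t\ge1$ and a unit vector $\gamma$.
Let $m^\pm$ support $\phi$ at $(X_t+V_{t-1}\gamma\pm\tau d_t)/A_t$, with
slopes $y^\pm$. By convexity and $a_t\le2a_{t-1}$,
\begin{align}
\delta_{\phi^t}(X_t+V_{t-1}\gamma,\tau d_t)
&\le\tau a_t\ip{y^+-y^-}{u_t-u_{t-1}}\notag\\
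&=\tau a_t\big[(m^+-m^-)(u_t)+(m^--m^+)(u_{t-1})\big]\notag\\
&\le\tau\big[\gap_t(m^-)+2\gap_{t-1}(m^+)\big].\label{eq:twogaps}
\end{align}

We next bound the accumulated gaps of $m^\pm$. Put
$\Omega=\max_t\|V_t\|+\tau\max_t\|d_t\|$. The function $\phi-m^\pm$ is
$2$-Lipschitz and vanishes within distance $\Omega/A_t$ of $x_t$. By
convexity, the Jensen gap of $u_0,\dots,u_t$ is nondecreasing in $t$.
Therefore
\[
\sum_{t'=0}^t\gap_{t'}(m^\pm)
=\Big[\sum_{t'=0}^ta_{t'}\phi(u_{t'})-A_t\phi(x_t)\Big]
+A_t(\phi-m^\pm)(x_t)\le S+2\Omega .
\]

The gaps are linear measurements in dimension $s+2$. Namely, if $m$ has slope
$y$, then $\gap_t(m)=\ip{f_t}{\hat m}$ with
\[
f_t=a_t\big(\phi(u_t),-u_t,1\big),\qquad\hat m=\big(1,y,-m(0)\big).
\]
Since $\|\hat m\|\le2+\gap_0(m)$, the norms of Lemma~\ref{lem:sens} satisfy
$\|\hat m^\pm\|_{(t-1)}\le\|\hat m^\pm\|_{(t)}\le2+2S+4\Omega$. So
\eqref{eq:twogaps} gives
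\[
\delta_t^*\le\tau(\pi_t+2\pi_{t-1})(2+2S+4\Omega).
\]
On $\mathcal A$ we have $\|f_t\|\le a_t(1+2\sqrt kM)$, and
Lemma~\ref{lem:sens} shows that $\sum_t\pi_t\le Cr\Lambda$. By \eqref{eq:mom},
$\E\,\Omega\le C\tau r$. Hence
\[
\E\Big[1_{\mathcal A}\sum_t\delta_t^*\Big]\le C\tau^2r\Lambda\,(\E\,S+r).
\]
With \eqref{eq:split} and \eqref{eq:means}, this proves \eqref{eq:block}.

\medskip\noindent\emph{Step 6: summing the terms.}
Return to the original notation. Sum \eqref{eq:block} over $i$, using
\eqref{eq:sums} and $B\ge C_0r^{7/2}\Lambda^2/\alpha$. Insert the result into
\eqref{eq:step1}, with $\tau=2$ and with $\tau=\max\{1,|\zeta|\}$. This gives
\[
W\le C\sqrt r\,\Lambda L\Delta+(C/C_0)\,\alpha\,\E\,S .
\]
For $C_0\ge C$ it follows that $(1-\alpha)W-\alpha\,\E\,S\le KL\Delta$, which
is the assertion.
\end{proof}

\subsection{Convergence and number of calls}
\begin{lem}\label{lem:level}
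Suppose that $\mathcal P$ is an $\eta$-solver, $k\alpha^2\eta^2\le K^2$ and
$\sigma_0\ge8\beta$. Put $\kappa=\max_{1\le t\le k}a_t^2/\sigma_{t-1}$. Then
for every fixed $v$,
\[
\E\Big[A_k\big(\Phi(x_k)-\Phi(v)\big)+\frac{\sigma_k}2\|z_k-v\|^2\Big]
\le\Phi(u_0)-\Phi(v)+\frac{\sigma_0}2\|u_0-v\|^2+5\kappa K^2w^2L^2 .
\]
\end{lem}
\begin{proof}
Let $h_t$ be the linearization of $h$ at $\bar x_t$, and put
\[
\Phi_t=h_t+w\big[(1-\alpha)m_t+\alpha R\big]+\tfrac\mu2\|\cdot-c\|^2\le\Phi .
\]
Up to a constant, $a_t\Phi_t+\frac12\sigma_{t-1}\|\cdot-z_{t-1}\|^2$ is
$\sigma_t$ times the objective passed to $\mathcal P$. Set
$\varepsilon=\kappa\alpha^2\eta^2w^2L^2$. Applying \eqref{eq:solver}
conditionally on the past gives
\begin{equation}\label{eq:onestep}
\E\Big[a_t\Phi_t(u_t)+\frac{\sigma_{t-1}}2\|u_t-z_{t-1}\|^2
+\frac{\sigma_t}2\|z_t-v\|^2\Big]
\le a_t\Phi(v)+\frac{\sigma_{t-1}}2\E\|z_{t-1}-v\|^2+\varepsilon .
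\end{equation}
If we take $v$ in \eqref{eq:solver} to be the exact proximal point, strong
convexity yields $\E\|u-z\|^2\le4\eta^2w^2L^2$. Thus
$\sigma_t\E\|u_t-z_t\|^2\le4\varepsilon$ for all $t\ge0$, and
\begin{equation}\label{eq:neg}
\frac{\sigma_{t-1}}2\E\|u_t-z_{t-1}\|^2
\ge\frac{\sigma_{t-1}}{4a_t^2}\E\|d_t\|^2-2\varepsilon
\ge\Big(\frac1{8\kappa}+\frac\beta{2A_t}\Big)\E\|d_t\|^2-2\varepsilon,
\end{equation}
where we used $a_t^2\le2A_t$. Since $x_t-\bar x_t=d_t/A_t$, smoothness and
convexity of $h$ give
\[
A_th(x_t)\le A_{t-1}h(x_{t-1})+a_th_t(u_t)+\frac{\beta\|d_t\|^2}{2A_t}.
\]
Sum this over $t$, add $w$ times Proposition~\ref{prop:main}, and apply
Jensen's inequality to the quadratic term of $\Phi$. The result is
\[
\E\,A_k\Phi(x_k)\le\Phi(u_0)
+\E\sum_{t=1}^k\Big[a_t\Phi_t(u_t)+\frac{\beta\|d_t\|^2}{2A_t}\Big]
+wKL\Delta .
\]
Now sum \eqref{eq:onestep} and use \eqref{eq:neg}. The claimed inequality
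follows with the error term
\[
wKL\Delta-\frac{\Delta^2}{8\kappa}+3k\varepsilon
\le2\kappa K^2w^2L^2+3\kappa K^2w^2L^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:main} and \ref{thm:prox}]
We first show by induction on the depth that the proximal mode is a
$(7K/k)$-solver. The inner solver has $\eta\le7K/k'$. At depth $1$ this holds
because $\sqrt2\le7K$. At greater depth it follows from the induction
hypothesis, since $k'\le k$ and $K$ is increasing in $k$. The choice
$\alpha=k'/(7\sqrt k)\le2/7$ therefore ensures $k\alpha^2\eta^2\le K^2$.

In proximal mode, $\sigma_t=A_t$ and $\kappa\le4$. The guarantee for
$\mathcal P_0$ gives $\Phi(u_0)-\Phi(v)+\frac12\|u_0-v\|^2\le2w^2L^2$.
Dividing the inequality of Lemma~\ref{lem:level} by $A_k\ge k^2/2$ proves
\eqref{eq:solver} with $\eta^2=44K^2/k^2$. Moreover, each of $u_t,z_t$ has the
form $[A_{t-1}z_{t-1}+a_t(c-wg)]/A_t$, where $g$ is a convex combination of
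oracle answers. Hence $x_k$ and $z_k$ lie in the required set, and the
induction is complete.

In reconstruction mode the inner solver is the same, and
$\kappa\le(k+1)\rho/(KL)$. Optimality gives $\|\nabla h(x^*)\|\le L$, so
$\Phi(u_0)-\Phi(x^*)\le2L\rho+\beta\rho^2/2$. Lemma~\ref{lem:level} with
$v=x^*$ gives
\[
A_k\big(\E\,\Phi(x_k)-\Phi(x^*)\big)
\le\tfrac92\beta\rho^2+\tfrac{13}2(k+1)KL\rho .
\]
This proves \eqref{eq:rate} at every depth.

Let $Q_J(k)$ bound the number of calls at depth $J$ in either mode, with
$Q_0=1$. Then
\[
Q_J(k)\le1+k\Big(Cr^{7/2}\Lambda^2\frac{\sqrt k}{k'}+Q_{J-1}(k')\Big).
\]
So $Q_1(k)\le Cr^{7/2}\Lambda^2k^{3/2}$. At depth $J+1$, both $\sqrt k/k'$ and
$(k')^{p_J}$ are at most $4k^{p_{J+1}-1}$. By induction,
$Q_J(k)\le C^Jr^{7/2}\Lambda^2k^{p_J}$. Choosing $J$ with $p_J<p$ gives
$Q_J(k)\le C_pr^4k^p$. Only one call is active at each level, which gives the
memory bound.

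Finally, let $R$ be the support function of $\mathcal Z$. It is
$L$-Lipschitz, and its subgradients are the linear maximizers over
$\mathcal Z$. It has the form \eqref{eq:prob}, with one extra linear term for
the translations of the summands. For $w=1$ its proximal point at $c$ is
$v=c-\operatorname{proj}_{\mathcal Z}c$. Inequality \eqref{eq:solver} at this
$v$ gives the stated bound for $y=c-z_k$.
\end{proof}

\subsection{Parallel rounds}
\begin{proof}[Proof of Theorem~\ref{thm:par}]
(a) If $T\le r$, use the subgradient method, whose error is
$O(L\rho/\sqrt T)$. Otherwise use depth $1$ with $k=\lfloor T/2\rfloor$. Each
iteration takes two rounds, and \eqref{eq:rate} gives the error bound. Since
$\|G\|\le L$, the distances $\|u_t-u_0\|$ and the second moments of $V_t$ are
bounded independently of $n$ and of the instance. So the algorithm is
admissible.

(b) Take $u_0=0$. Put $s=\min\{r,T+1\}$, $\ell=\lceil(T+1)/s\rceil$ and
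$N=\ell s$, so that $T+1\le N\le4T$. Let $e_1,\dots,e_N$ be a uniformly random
orthonormal system in $\R^n$. Write $x^{(j)}=\ip{e_j}x$ for $j\ge1$, and let
$x^{(0)}$ denote the constant $\rho/\sqrt N$. With $\theta=\rho/(4N^{5/2})$,
define
\[
R(x)=\frac L{2\sqrt\ell}\sum_{i=0}^{\ell-1}
\max\Big\{0,\ \max_{is<j\le(i+1)s}\big(x^{(is)}-x^{(j)}-j\theta\big)\Big\}.
\]
Each term depends on $s\le r$ linear forms. A subgradient of the sum is a
difference of two vectors of norm at most $\sqrt\ell$, so $R$ is
$L$-Lipschitz. Its minimum, zero, is attained at $\rho N^{-1/2}\sum_je_j$,
which has norm $\rho$. If $|x^{(N)}|<\theta/2$, then choosing $j=(i+1)s$ in
each term and telescoping gives
\begin{equation}\label{eq:low}
R(x)\ge\frac L{2\sqrt\ell}\Big(\frac\rho{\sqrt N}-\frac\theta2
-\ell N\theta\Big)\ge\frac{L\rho\sqrt s}{4N}\ge\frac{L\rho\sqrt s}{16T}.
\end{equation}

Call $x$ \emph{$t$-blind} if $|x^{(j)}|<\theta/2$ for all $j\ge t$. Let
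$R^{[t]}$ be $R$ with all affine pieces of index $j>t$ deleted; it depends
only on $e_1,\dots,e_t$. Near a $t$-blind point, $R=R^{[t]}$. To see this,
consider a piece $j>t$ in term $i$. If $is\ge t$, the piece is strictly
negative. If $is<t$, then piece $t$ belongs to the same term and is strictly
larger.

Let the oracle return the value and the subgradient of least norm, and count
the output as a query of round $T+1$. Compare the true run with a simulated
run that uses the same internal randomness but answers round $t$ from
$R^{[t]}$. By admissibility, there is a number $\rho'$ independent of $n$ such
that, with probability at least $3/4$, all queries of the true run have norm
at most $\rho'$.

In the simulated run, a query $x$ of round $t$ depends only on the internal
randomness and $e_1,\dots,e_{t-1}$. Conditionally on these,
$\E\ip{e_j}x^2\le\|x\|^2/(n-N)$ for every $j\ge t$. Stop the simulation if it
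exceeds the algorithm's query budget, which does not depend on $n$. For large
$n$, Chebyshev's inequality and a union bound show that, with probability at
least $3/4$, every simulated query of norm at most $\rho'$ is blind for its
round.

When both events occur, induction on the rounds shows that the two runs
coincide and that the output is $(T+1)$-blind. So \eqref{eq:low} holds at the
output with probability at least $1/2$. Since $R\ge0$, averaging over the
orthonormal system produces the required instance.
\end{proof}

\section{Conclusion}
Subgradients of the whole regularizer, which are all that a Frank-Wolfe dual
update provides, suffice to beat the $\epsilon^{-2}$ barrier for every sum of
Lipschitz convex potentials of bounded dimension. The algorithm is randomized
and stores a number of image-sized arrays that does not depend on the number
of terms. For admissible algorithms, the number of parallel rounds is settled
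up to a logarithm. For the total number of calls with fixed $r$, our results
place the optimal exponent between $1$ and $(1+\sqrt{17})/4$. They do not
determine it, nor the best dependence of that total on $r$.

\end{document}
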